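# The Cost of Accuracy for CVaR-Constrained Stochastic Programs with Independent Piecewise-Polynomial Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the time needed to solve a linear program with Conditional-Value-at-Risk (CVaR) constraints grows with the accuracy, for the true problem rather than a sample approximation. The random coefficients are affine functions of any number of independent bounded factors. Their laws come from a fixed finite list, and each consists of finitely many atoms and a piecewise polynomial density, with rational data. Let $\varepsilon$ be the error relative to the range of the data, $\beta$ the confidence level, and $L=\log(1/(\varepsilon(1-\beta)))$. Up to a polynomial in the input length, our deterministic algorithm takes time $2^{O(\sqrt L)}$ if no law has an atom, $2^{O(\sqrt{L\log L})}$ if none has more than one, and $2^{O(L)}$ otherwise. Under the Exponential Time Hypothesis, with $\beta$ part of the input, these exponents are optimal up to constant factors for every such list of nondegenerate laws. The method also computes the volume of a knapsack polytope to relative error $\varepsilon$ in polynomial time multiplied by $2^{O(\sqrt{\log(1/\varepsilon)})}$, which is optimal in the same sense. Earlier approximation schemes need a power of $1/\varepsilon$.

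## 1. Introduction

The subject of this paper is the risk-constrained program

$$
\text{(P)}\qquad
\begin{aligned}
&\max\ c^Tx\\
&\mathrm{CVaR}_\beta[g_j(\omega,x)]\le b_j\quad\text{for all } j\\
&x\in D.
\end{aligned}
$$

Here $D\subset\mathbf R^n$ is a nonempty polytope given by inequalities, and $\omega=(\omega_1,\dots,\omega_d)$ is a vector of independent random factors. Each of the finitely many losses $g_j$ is the maximum of at most $r$ *pieces*. A piece is affine in $\omega$ for fixed $x$, and affine in $x$ for fixed $\omega$. The case $r=1$ contains the stochastic linear programs with losses $\xi^Tx$ whose coefficients follow a factor model $\xi=\xi_0+F\omega$. For $0<\beta<1$, the risk measure is given by the formula of Rockafellar and Uryasev (2002),

$$
\mathrm{CVaR}_\beta(Y)=\min_{\tau}\Big\{\tau+\frac{E(Y-\tau)^+}{1-\beta}\Big\}.\tag{1}
$$

Evaluating one constraint of (P) requires a $d$-dimensional integral. Huang and Subramanian (2008) therefore set the true problem aside and solve a sample approximation, alternating between estimating a linear cut and maximizing over the cuts. Their rule for the sample size carries the factor $1/(\varepsilon^2(1-\beta))$, and they leave its reduction for later work. We ask how much of this cost belongs to the problem and how much to sampling.

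Call a law on $[0,1]$ *elementary* if it is the sum of finitely many atoms and a piecewise polynomial density, all with rational data. Either part may be absent. Fix $r$ and a nonempty finite list $\mathcal M$ of elementary laws, none of them a point mass. Every factor has a law in $\mathcal M$, and all implied constants may depend on $r$ and $\mathcal M$. The *type* of $\mathcal M$ is the largest number of atoms of any of its members. It determines a function $\varphi$.

| Type | Examples | $\varphi(L)$ |
|---|---|---|
| $0$ | uniform, triangular, histogram | $\sqrt L$ |
| $1$ | a loss that is zero without default and uniform after default | $\sqrt{L\log L}$ |
| $\ge2$ | Bernoulli, finite discrete | $L$ |

The data of (P), including $\beta$, are rational and have encoding length $s$. They are scaled so that the objective and all pieces lie in $[-1,1]$ on $[0,1]^d\times D$. To *solve (P) to accuracy $\varepsilon$* means either to report correctly that it is infeasible, or to return a point $x\in D$ that violates no constraint by more than $\varepsilon$ and has $c^Tx\ge c^Tx'-\varepsilon$ for every feasible $x'$. We take $\varepsilon\le1/4$ to be a power of two. Logarithms have base two, and time is counted in bit operations.

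Our lower bounds assume the Exponential Time Hypothesis (ETH): for some $\delta>0$, 3-SAT on $v$ variables cannot be decided in time $O(2^{\delta v})$.

**Theorem 1:** Let $L=\log(1/(\varepsilon(1-\beta)))$.

(i) Problem (P) can be solved deterministically to accuracy $\varepsilon$ in time $s^{O(1)}2^{O(\varphi(L))}$.

(ii) Under ETH, no deterministic algorithm does so in time $s^{O(1)}2^{o(\varphi(L))}$. This holds for every list $\mathcal M$, already with one constraint, $r=1$ and identically distributed factors. The level $\beta$ is part of the input.

For types 0 and 1, the cost of accuracy thus grows more slowly than every power of $1/(\varepsilon(1-\beta))$, while the dependence on $n$ and $d$ is polynomial. Without atoms, rare events can also be handled at polynomial cost.

**Theorem 2:** Let $\mathcal M$ have type 0. Each of the following can be done deterministically in time $s^{O(1)}2^{O(\sqrt{\log(1/\varepsilon)})}$, where $s$ is the input length.

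(i) Solve (P) with $r=1$ to accuracy $\varepsilon$, for any $\beta$.

(ii) Compute $\Pr[A\omega\le b]$ to relative error $\varepsilon$, where $A$ and $b$ are rational, and $A$ has either one arbitrary row or $r$ nonnegative rows.

Under ETH, neither exponent can be reduced to $o(\sqrt{\log(1/\varepsilon)})$.

For uniform factors, the probability in (ii) is the volume of a knapsack polytope.

The square root comes from a trade-off. Integrating about $k$ well-chosen factors exactly costs $2^{O(k)}$. It leaves an integrand with $k$ bounded derivatives in the directions of all the other factors. A lattice with $d^{O(1)}2^{O(L/k)}$ points then gives $L$ bits.

Dyer and Frieze (1988) proved that the exact volume of a knapsack polytope is #P-hard. Hanasusanto et al. (2016) used this problem to show that stochastic programs with independent uniform data are hard at exponentially fine accuracy. Deterministic approximation schemes are known for counting knapsack solutions (Gopalan et al. (2011)), for sums of independent variables (Li and Shi (2014)), and for volumes of truncated cubes (Ando and Kijima (2016), Gunluk (2026)). For Bernoulli sums with short integer weights, Chen et al. (2026) obtain additive error $\varepsilon$ in $\tilde O(d+1/\varepsilon)$ randomized operations. All these bounds grow as a power of $1/\varepsilon$. To our knowledge, the range between such a power and a polynomial in $\log(1/\varepsilon)$ was open, even for uniform factors.

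Several ingredients are familiar. Smoothing an integrand by integrating out a variable is called preintegration (Griewank et al. (2018)). Separating the large coefficients of a linear form from the small ones is common in the study of threshold functions (Servedio (2007)). The upper bound for type $\ge2$ uses ordinary rounding and is included to complete the classification.

Section 2 presents the estimation algorithm. Section 3 uses it to solve (P). Section 4 bounds its relative error. Section 5 proves the lower bounds, and Section 6 concludes.

## 2. Smoothed Lattice Estimation

The algorithm, Smoothed Lattice Estimation (SLE), approximates $\Pr[A\omega\le b]$ when each factor has at most one atom. Let $a_1,\dots,a_d\in\mathbf Q^r$ be the columns of $A$. Think of each factor as generated by a coin that chooses between its atom and its normalized density. To *examine* a factor is to condition on this coin only. The parameters are integers $k\ge2$, $K$ and $1/h\ge d$. We write $E[X;\mathcal E]$ for $E[X\,1_{\mathcal E}]$.

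---

Smoothed Lattice Estimation:

1. For $l=1,\dots,k$, build a group $I_l$, initially empty. While some unexamined column lies outside the span of $\{a_i:i\in I_l\}$, examine the factor whose column $a_i$ is farthest from this span. Follow each outcome that has positive probability:
   - a. If the factor is at its atom $p$, replace $b$ by $b-pa_i$.
   - b. If it is drawn from its density, add $i$ to $I_l$.

   Abandon any branch that calls for more than $K$ examinations. Perform steps 2 to 4 on each completed branch.

2. Let $H=\sum a_i\omega_i$, summed over $I_1\cup\dots\cup I_k$. Let $B$ be the matrix of the $\rho\le r$ columns in $I_k$, and define
$$G(y)=\Pr[H+hBy\le b],\qquad y\in\mathbf R^\rho .$$

3. For each unexamined $i$, write $a_i=Bc_i$ and $c_i\omega_i/h=N_i+U_i$, with $N_i\in\mathbf Z^\rho$ and $U_i\in[0,1)^\rho$. Put $N=\sum N_i$ and $U=\sum U_i$. Tabulate $E[U^\alpha;N=\nu]$ for all $\nu$ and all $\alpha\in\{0,\dots,k-1\}^\rho$.

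4. Let $Q$ be the grid on $[0,d]^\rho$ with $k$ equally spaced nodes per axis, endpoints included. Let $\Lambda_u$, $u\in Q$, be its Lagrange polynomials. Compute
$$\sum_\nu\sum_{u\in Q}E[\Lambda_u(U);N=\nu]\;G(\nu+u).\tag{2}$$

5. Output the sum of the values (2), weighted by the probabilities of their branches.

---

The unexamined factors contribute $R=hB(N+U)$, which is independent of $H$. The exact conditional probability on a branch is therefore $E\,G(N+U)$. Formula (2) replaces $G(N+U)$ by its interpolant in $U$. If $\rho=0$, then $R=0$ and (2) is the exact value $G(0)$.

Let $V$ bound the total variation of each normalized density, viewed as a function on $\mathbf R$. The next two propositions use only $V$ and constant bounds on the number and degrees of the polynomial parts. Subject to these bounds, the laws may be part of the input.

**Proposition 1:** There is a constant $C_0$ such that, on every completed branch, for all $\nu$ and all $y\in[0,d]^\rho$,

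$$\Big|G(\nu+y)-\sum_{u\in Q}\Lambda_u(y)G(\nu+u)\Big|\le(C_0dh)^k.\tag{3}$$

**Proof:** Let $v_1,v_2,\dots$ be the columns of one group in order of selection, and let $v_j^*$ be their Gram–Schmidt vectors. By the selection rule, $|\langle a,v_j^*\rangle|\le\|v_j^*\|^2$ for every column $a$ that was unexamined when $v_j$ was chosen.

A column still unexamined when the group is closed has the form $a=\sum_j\gamma_jv_j$. Taking the inner product with $v_j^*$ gives $|\gamma_j|\le1+\sum_{i>j}|\gamma_i|$. Hence

$$\sum_j|\gamma_j|\le2^r.\tag{4}$$

Apply this to the columns of $B$. For every $l\le k$, the vector $z=hBy$ can then be written as $\sum_{i\in I_l}\gamma_ia_i$ with $\sum|\gamma_i|\le\gamma:=r2^rdh$.

Let $\psi$ be a smooth, compactly supported function on $\mathbf R^r$ with $|\psi|\le1$. In the directional derivative $\partial_z^k\psi$, expand the $l$-th copy of $\partial_z$ in the columns of $I_l$. Each resulting term differentiates along the columns of $k$ distinct factors. Integration by parts moves each derivative onto the density of its own factor. The derivative of that density is a signed measure of total variation at most $V$. Consequently

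$$|E\,\partial_z^k\psi(H+w)|\le(V\gamma)^k\qquad\text{for all }w\in\mathbf R^r.$$

On $[0,d]^\rho$, the function $y\mapsto E\psi(H+hB(\nu+y))$ is thus within $(V\gamma)^k$ of its Taylor polynomial of degree $k-1$ at $0$. Interpolation reproduces this polynomial. Along one axis, the absolute values of the Lagrange polynomials sum to at most

$$\sum_{j=0}^{k-1}\frac{(k-1)^{k-1}}{j!\,(k-1-j)!}\le(2e)^{k-1}\le6^k .$$

The interpolation error is therefore at most $(1+6^{rk})(V\gamma)^k\le(C_0dh)^k$, where $C_0=r\,14^rV$.

For fixed $\nu$ and $y$, this error is the integral of $\psi$ against a finite signed measure, namely a combination of translates of the law of $H$. Since $\psi$ was arbitrary, that measure has total variation at most $(C_0dh)^k$. Evaluating it on $\{w:w\le b\}$ gives (3). $\square$

**Proposition 2:** On one branch, (2) can be computed exactly in time $s^{O(1)}2^{O(k)}h^{-O(1)}$.

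**Proof:** By (4), $\|c_i\|_1\le2^r$. So $N_i$ takes $O(1/h)$ values, each on an interval of $\omega_i$ on which $U_i$ is affine. The moments $E[U_i^\alpha;N_i=\nu]$ follow by integrating univariate polynomials and adding the atom. They have a common denominator whose length is polynomial in $s$, $k$ and $\log(1/h)$. Combine these tables one factor at a time, using independence and the binomial theorem. Each partial table has $O(d/h)^rk^r$ entries, and the lengths of the denominators add.

It remains to evaluate $G$, which involves at most $rk$ factors. Their joint density is a sum of $2^{O(k)}$ monomials restricted to boxes. A power $t^j$ with $t\ge0$ is the volume of $[0,t]^j$. Hence $G(y)$ is a rational combination of $2^{O(k)}$ volumes of polytopes, each given by $O(k)$ inequalities in $O(k)$ variables.

Such a volume is computed by the standard recursion over faces (see Büeler et al. (2000)). There are $2^{O(k)}$ faces. Measure each $j$-dimensional face by the volume of a one-to-one projection onto $j$ coordinates. Splitting a face into pyramids with a common vertex expresses its measure as a rational combination of the measures of its facets. We can therefore process the faces in order of dimension. The numbers have length $2^{O(k)}(s+\log(1/h))^{O(1)}$, because scaling by a common denominator of the $2^{O(k)}$ vertices makes every face a lattice polytope. $\square$

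**Proposition 3:** Let $L\ge2$ be an integer. The following can be computed in time $s^{O(1)}2^{O(\varphi(L))}$.

(a) For types 0 and 1, a number within $2^{-L}$ of $\Pr[A\omega\le b]$.

(b) For type $\ge2$, if the entries of $A$ lie in $[-4,4]$, a number between $\Pr[A\omega\le b]$ and $\Pr[A\omega\le b+2^{-L}\mathbf 1]$. Here point masses are also allowed.

**Proof:** For (a), take $h=2^{-\lceil(L+1)/k\rceil}/\lceil C_0d\rceil$. By Proposition 1, the completed branches contribute a total error of at most $2^{-L-1}$. By Proposition 2, each costs $s^{O(1)}2^{O(k+L/k)}$.

For type 0 there is one branch, and it is completed with $K=rk$. Choose $k=\lceil\sqrt L\rceil$.

For type 1, let $\pi<1$ be the largest mass of an atom. Let $X$ count the density outcomes among the first $K$ examinations, padding shorter branches with such outcomes. Then $E\,2^{-X}\le((1+\pi)/2)^K$. An abandoned branch has $X\le rk$, so the abandoned branches have total probability at most

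$$2^{rk}\big((1+\pi)/2\big)^K.$$

This is at most $2^{-L-1}$ for some $K=O(L+k)$. A branch is determined by its length and the positions of at most $rk$ density outcomes, so there are at most $(K+1)^{rk+1}$ branches. For $k\le L$, the total time is $s^{O(1)}2^{O(k\log L+L/k)}$. Choose $k=\lceil\sqrt{L/\log L}\,\rceil$.

For (b), round each coordinate of each $a_i\omega_i$ down to a multiple of $2^{-L}/d$. The rounded sum $S'$ takes $O(d^22^L)^r$ values, and its law is obtained exactly by convolution. Since $S'\le A\omega\le S'+2^{-L}\mathbf 1$, we may output $\Pr[S'\le b]$. $\square$

## 3. CVaR-Constrained Stochastic Programs

We use the tail-average cuts of Huang and Subramanian (2008), with the sample averages replaced by the estimates of Section 2. Only $O(L)$ bits of each probability are affordable. We therefore make the cuts exactly valid, so that the maximization step needs no further precision.

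Fix one loss $g$, and write $f(x)=\mathrm{CVaR}_\beta[g(\omega,x)]$.

**Proposition 4:** Given a rational $x\in D$, one can compute an affine function $\hat\ell$ with

$$\hat\ell\le f\ \text{ on }D,\qquad \hat\ell(x)\ge f(x)-\varepsilon .$$

Its encoding length is polynomial in $s$ and $\log(1/\varepsilon)$, independently of $x$. The time is $2^{O(\varphi(L))}$ times a polynomial in $s$ and the length of $x$.

**Proof:** Put $q=1-\beta$, $\theta=\varepsilon/32$ and $\omega_0=1$. Write the pieces of $g$ as $Z_l(x')=\sum_{i=0}^d\alpha_{li}(x')\omega_i$. The scaling implies $\sum_i|\alpha_{li}(x')|\le3$ on $D$. With new independent uniform factors $\eta_l$, define

$$Y_l=Z_l(x)+\theta\eta_l,\qquad Y=\max_lY_l,\qquad \mathcal E_l=\{Y_l=Y\ge t\}.$$

Up to null sets, the events $\mathcal E_l$ partition $\mathcal E=\{Y\ge t\}$. Each is given by at most $r$ linear inequalities in the factors.

We first show that each number $e=E[\omega_i;\mathcal E_l]$ has an estimate $\hat e$, computable within the time bound, with

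$$|\hat e-e|\le(\theta/r)\max(e,q).\tag{5}$$

For $i\ge1$, $e$ is $E\omega_i$ times the probability of $\mathcal E_l$ when the law $\mu$ of $\omega_i$ is replaced by $y\,\mu(dy)/E\omega_i$. This operation adds no atom and does not destroy a density part. So we may add these laws, and the uniform law, to the list. For types 0 and 1, Proposition 3(a) gives (5). For type $\ge2$, each inequality of $\mathcal E_l$ contains the term $\theta\eta_l$. Relaxing all of them by $\delta$ thus changes the probability by at most $r\delta/\theta$, and Proposition 3(b) with $\delta\le\theta^2q/r^2$ gives (5).

Next we choose $t$. The function $p(t)=\Pr[Y\ge t]$ is $(r/\theta)$-Lipschitz, with $p(-1)=1$ and $p(2)=0$. Summing (5) over $l$ gives an estimate $\hat p$ with error at most $\theta\max(p,q)$. Bisect $[-1,2]$, stopping when $|\hat p-q|\le2\theta q$. If this test fails, then $|p-q|>\theta q/2$, and $\hat p-q$ has the sign of $p-q$. The interval therefore always contains a solution of $p(t)=q$, and the search stops after $O(\log(1/(\theta q)))$ steps. At that point

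$$|\Pr[\mathcal E]-q|\le4\theta q.\tag{6}$$

Define the affine function

$$\ell(x')=\frac1q\sum_lE[Z_l(x');\mathcal E_l].$$

For $x'\in D$, let $\tau\in[-1,1]$ attain the minimum in (1) for $g(\omega,x')$. By (6),

$$q\,\ell(x')\le\tau\Pr[\mathcal E]+E(g(\omega,x')-\tau)^+\le q\,(f(x')+4\theta).$$

At the point $x$, use $g\le Y$, and take $\tau=t$ in (1):

$$qf(x)\le qt+E(Y-t)^+=E[Y;\mathcal E]+t(q-\Pr[\mathcal E])\le q\,(\ell(x)+10\theta).$$

Finally, replace each coefficient $E[\omega_i;\mathcal E_l]/q\in[0,2]$ in $\ell$ by its estimate, rounded to a multiple of $\theta/r$. Each changes by at most $3\theta/r$, so $\ell$ changes by at most $9\theta$ on $D$. Subtracting $13\theta$ gives a function $\hat\ell\le f$ with $\hat\ell(x)\ge f(x)-32\theta$. The rounding gives the bound on its length. $\square$

**Proof of Theorem 1(i):** We use Theorem 6.4.1 of Grötschel et al. (1988). Given a strong separation oracle for a polyhedron defined by inequalities of length at most $\lambda$, one can find a point in it, or prove it empty, in oracle time polynomial in $\lambda$ and the dimension.

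Fix a target value $z$. Choose $\lambda$, polynomial in $s$ and $\log(1/\varepsilon)$, to bound the length of the cuts $\hat\ell_j\le b_j$. Let $P_z$ be defined by $D$, by $c^Tx\ge z$, and by all inequalities of length at most $\lambda$ that are valid for the feasible set of (P).

At a query point $x$, first check $x\in D$ and $c^Tx\ge z$, and return any violated inequality. Then apply Proposition 4 to every constraint. If some $\hat\ell_j(x)>b_j$, return that cut, which is valid for $P_z$. Otherwise stop and accept $x$, since it violates no constraint by more than $\varepsilon$.

Until it stops, this procedure answers as a separation oracle for $P_z$, and it accepts any point of $P_z$. After polynomially many queries, we have therefore either accepted a point of value at least $z$, or proved that no feasible point has such a value. Test $z=-1$, and report infeasibility if no point is accepted. Otherwise bisect $z\in[-1,1]$ down to length $\varepsilon$. Polynomial factors in $L$ are absorbed by $2^{O(\varphi(L))}$. $\square$

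## 4. Bound on Relative Error

The bound (3) is a $k$-th power, so a loss of $d^{O(k)}$ can be repaired by refining the lattice by a polynomial factor. This allows a crude estimate of the relative error. We adapt the argument of removing a largest item that Dyer (2003) used for counting knapsack solutions.

**Proposition 5:** For type 0, the probability in Theorem 2(ii) can be computed to relative error $2^{-L}$ in time $s^{O(1)}2^{O(\sqrt L)}$.

**Proof:** If $A$ has one row, replace $\omega_i$ by $1-\omega_i$ wherever $a_i<0$. We may thus assume $A\ge0$. Shift each factor so that its support begins at $0$, and check any zero rows directly. If a remaining right side is not positive, the probability is zero. Otherwise scale the rows so that $b=\mathbf 1$.

The event forces $\omega_i\le t_i:=1/\max(1,\|a_i\|_\infty)$. The probability of these bounds is positive and can be computed exactly. Condition on them, and replace $\omega_i$ by $\omega_i/t_i$ and $a_i$ by $t_ia_i$. Now all entries of $A$ lie in $[0,1]$.

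The new laws satisfy uniform bounds. Indeed, near $0$ an original density is asymptotic to a positive multiple of $y^{\kappa-1}$, for some integer $\kappa\ge1$. For $0<t\le1$, its integral over $[0,t]$ is $\Theta(t^\kappa)$, and its restriction to $[0,t]$ has variation $O(t^{\kappa-1})$ on $\mathbf R$. The new densities therefore have variation $O(1)$, and

$$\Pr[\omega_i\le y]=\Omega(y^\kappa)\qquad(0<y\le1),\tag{7}$$

uniformly in $t_i$.

Put $\delta=1/(6d)$, and run SLE with $K=rk$ and $rdh\le\delta$. Every node $hB(N+u)$ is within $\delta$ of $R$ in each coordinate, and $H\ge0$. So unless $R\le(1+\delta)\mathbf 1$, both $G(N+U)$ and all the values $G(N+u)$ vanish. By Proposition 1, the error is at most

$$(C_0dh)^k\,\Pr[R\le(1+\delta)\mathbf 1].\tag{8}$$

For a set $J$ of at most $r$ unexamined factors, let $\mathcal F_J$ be the event that $R\le(1-\delta)\mathbf 1$ holds when the factors in $J$ are set to $\delta$. This event is independent of those factors. Together with $\omega_i\le\delta$ for $i\in J$, it implies $R\le(1-\delta)\mathbf 1$. Hence, by (7),

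$$\Pr[\mathcal F_J]\le(2d)^{O(1)}\Pr[R\le(1-\delta)\mathbf 1].$$

Suppose $R\le(1+\delta)\mathbf 1$. In each coordinate where $R$ exceeds $1-\delta$, some factor contributes at least $(1-\delta)/d\ge3\delta$. That factor is itself at least $3\delta$. Setting it to $\delta$ lowers this coordinate by at least $2\delta$ and raises no other. Thus one of the at most $(d+1)^r$ events $\mathcal F_J$ occurs.

Also, $H\le\delta\mathbf 1$ whenever its at most $rk$ factors are all at most $\delta/d$. By (7), this has probability at least $(2d)^{-O(k)}$. Independence of $H$ and $R$ now gives

$$\Pr[R\le(1+\delta)\mathbf 1]\le(2d)^{O(k)}\Pr[H+R\le\mathbf 1].$$

Take $k=\lceil\sqrt L\rceil$ and $h=2^{-k}(2d)^{-C_1}$, with a large integer constant $C_1$. Then (8) is at most $2^{-L}\Pr[H+R\le\mathbf 1]$. Proposition 2 gives the running time. $\square$

This proves the upper bound in Theorem 2(ii). For Theorem 2(i), observe that when $r=1$ the event $\mathcal E_1$ of Section 3 is a single inequality, and relative error $\theta$ suffices for (5). Everything else in Section 3 takes time polynomial in $s$ and $\log(1/\varepsilon)$.

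## 5. Lower Bounds on Running Time

We first turn a solver for (P) into an integrator. Let $S$ be a rational affine function of $\omega$ with $|S|\le1/2$ on $[0,1]^d$, and let $|t|\le1/2$.

**Proposition 6:** The number $E(S-t)^+$ can be computed within $O(L2^{-L})$ by solving $O(L)$ instances of (P) to accuracy $2^{-L}$. Each has one constraint, $r=1$ and $1-\beta\ge2^{-L}$.

**Proof:** Maximize $-x$ over $[-1/2,1/2]$ subject to $\mathrm{CVaR}_\beta(S-x)\le0$. The returned point is within $2^{-L}$ of $\mathrm{CVaR}_\beta(S)$. So we can evaluate, to the same accuracy,

$$\Psi(q)=q\,(\mathrm{CVaR}_{1-q}(S)-t)=\min_{|\tau|\le1/2}\{q(\tau-t)+E(S-\tau)^+\}.$$

The right side is concave and 1-Lipschitz on $[0,1]$. It is at most $E(S-t)^+$, with equality at $q=\Pr[S>t]$.

Apply ternary search on $[2^{-L},1-2^{-L}]$, discarding the outer third next to the smaller estimate. By concavity, each step lowers the maximum over the remaining interval by at most $2\cdot2^{-L}$. After $O(L)$ steps the interval has length at most $2^{-L}$. $\square$

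We reduce from Subset Sum with $m$ positive integers and a target $\tau$, all of $O(m)$ bits. Under ETH this problem has no $2^{o(m)}$ algorithm. Indeed, ETH rules out time subexponential in the number of variables plus clauses of a 3-SAT formula (Impagliazzo et al. (2001)). The textbook reduction to Subset Sum produces linearly many integers of linear length.

**Proposition 7:** Let $\mu$ be an elementary law other than a point mass, with $\varphi$ determined by its number of atoms. Such a Subset Sum instance reduces in polynomial time to evaluating polynomially many numbers $E(S-t)^+$ to $L$ bits, where all factors have law $\mu$ and $\varphi(L)=O(m)$.

**Proof:** Let $K_0$ be the unit mass at $0$. For $j\ge1$, let $K_j$ have density $y^{j-1}/(j-1)!$ on $y>0$. Then $K_i*K_j=K_{i+j}$, and $\mu$ is a finite sum

$$\mu=\sum_{p,j}c_{p,j}\,K_j(\cdot-p).$$

Call $p$ a *breakpoint* if some $c_{p,j}\ne0$, and let $o(p)$ be the least such $j$. The atoms are the breakpoints with $o(p)=0$. There are at least two breakpoints, since the support is bounded and is not a point.

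For $S=\sum_{i=1}^da_i\omega_i$ with $a_i>0$, convolution gives

$$
\Gamma(t):=E(t-S)^+=\sum_{(p_i,j_i)_{i\le d}}\ \Big(\prod_i c_{p_i,j_i}a_i^{-j_i}\Big)\frac{\big((t-\sum_i a_ip_i)^+\big)^{1+\sum_i j_i}}{(1+\sum_i j_i)!}.
$$

The jump of the derivative of order $J+1$ at a point $T$ is therefore

$$
\sum_{\substack{\sum a_ip_i=T\\ \sum j_i=J}}\ \prod_i c_{p_i,j_i}a_i^{-j_i}.\tag{9}
$$

We will make this sum range over the solutions of the instance, without cancellation.

Apply an increasing rational affine map to the factors, so that all breakpoints are integers and the one named below is $0$. Let $P$ bound their absolute values. Choose a second breakpoint $p^*$, a block size $w$ and an order $J$ as follows, where $k=\lceil m/w\rceil$.

| Atoms | Breakpoint at $0$ | $p^*$ | $w$ | $J$ |
|---|---|---|---|---|
| $0$ | smallest breakpoint | next breakpoint | $1$ | $m(o(0)+o(p^*))$ |
| $1$ | the atom | nonzero breakpoint with least $o(p)$ | $\lceil\frac12\log m\rceil$ | $k\,o(p^*)$ |
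| $\ge2$ | smallest atom | next atom | $1$ | $0$ |

As in the usual reduction from Subset Sum to $k$-SUM, split the integers into $k$ blocks of size at most $w$. Create one factor $i$ for each subset of each block, including the empty subset. Let $l(i)$ be its block and $\sigma_i$ its sum. Thus $d\le k2^w$. With $W=(2^w+1)P+1$, put

$$a_i=W^{l(i)-1}+W^k\sigma_i,\qquad T=p^*\Big(\sum_{l=1}^kW^{l-1}+W^k\tau\Big).$$

These numbers have $O(m)$ bits. In each block, $|\sum p_i-p^*|<W$. Successive reduction modulo $W$ shows that $\sum a_ip_i=T$ holds exactly when

$$\sum_{i:\,l(i)=l}p_i=p^*\ \text{ for every }l,\qquad\sum_i\sigma_ip_i=p^*\tau.\tag{10}$$

We claim that in every term of (9), each block has one $p_i$ equal to $p^*$ and all others equal to $0$, and that $j_i=o(p_i)$ for all $i$.

- With no atom, every breakpoint is $0$ or at least $p^*>0$. So (10) forces this pattern, and the value of $J$ forces the least orders.
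- With one atom, each block needs a nonzero $p_i$, which has $j_i\ge o(p^*)\ge1$. This uses up $J$. All other factors have $j_i=0$ and hence $p_i=0$. By (10), the nonzero value is $p^*$.
- With two or more atoms, $J=0$ permits only atoms. Each is $0$ or at least $p^*>0$, so (10) again forces the pattern.

The terms of (9) thus correspond exactly to the subsets with sum $\tau$. Each equals $c_{p^*,o(p^*)}^{\,k}\,c_{0,o(0)}^{\,d-k}\prod_i a_i^{-j_i}$, so all have the same sign. The jump is zero if there is no solution. Otherwise its absolute value is at least $2^{-O(d+mJ)}$.

It remains to measure the jump. On each of $[T-1,T]$ and $[T,T+1]$, the function $\Gamma$ is a polynomial of degree at most $\Delta=O(d)$, where we take $\Delta\ge J+1$. Suppose we know its values at $T\pm u/\Delta$, $u=0,\dots,\Delta$, within $\eta$. In Newton's interpolation formula, the $j$-th difference then has error at most $2^j\eta$. The coefficients of the polynomial $\binom uj$ have absolute values summing to $1$. So both one-sided derivatives of order $J+1$ at $T$ are determined within

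$$2^{\Delta+1}\Delta^{J+1}(J+1)!\,\eta .$$

We have $\Gamma(t)=E(S-t)^++t-ES$, and $ES$ is known exactly. Scaling $S$ and $t$ into $[-1/2,1/2]$ costs $O(m)$ further bits. Hence

$$L=O(d+m(J+1))$$

bits decide the instance. With no atom, $d=2m$ and $J=O(m)$, so $L=O(m^2)$. With one atom, $d=O(m^{3/2})$ and $J=O(m/\log m)$, so $L=O(m^2/\log m)$. With more atoms, $L=O(m)$. In each case $\varphi(L)=O(m)$. $\square$

**Proof of the lower bounds in Theorems 1 and 2:** Choose $\mu\in\mathcal M$ with the most atoms. By Propositions 6 and 7, a solver for (P) with running time $s^{O(1)}2^{o(\varphi(L))}$ decides Subset Sum in time $2^{o(m)}$. This proves Theorem 1(ii). The lower bound for Theorem 2(i) follows because $\log(1/\varepsilon)\le L$.

For Theorem 2(ii), there are no atoms, so $\Pr[S\le t]=\Gamma'(t)$ is continuous and piecewise polynomial. Its derivative of order $J$ has the jump (9) at $T$. The same interpolation decides the instance from values with additive error $2^{-O(m^2)}$, and relative error of that size implies additive error of that size. $\square$

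## 6. Conclusion

For independent factors from a fixed list of elementary laws, and under ETH, the number of atoms determines the cost of accuracy in problem (P), up to a constant in the exponent. With two atoms, a power of $1/(\varepsilon(1-\beta))$ is unavoidable. With at most one, the true problem can be solved at a cost below every such power.

The bounds are asymptotic, and we make no claim about practical speed. They do not cover unbounded or non-polynomial densities, or losses whose number of pieces grows with the input. We also leave open whether the lower bounds for (P) hold at a single fixed confidence level.

## References

Ei Ando & Shuji Kijima, 2016. An FPTAS for the Volume Computation of 0-1 Knapsack Polytopes Based on Approximate Convolution. *Algorithmica*, 76(4), p.1245-1263.

Benno Büeler, Andreas Enge & Komei Fukuda, 2000. Exact Volume Computation for Polytopes: A Practical Study. In *Polytopes: Combinatorics and Computation*, Birkhäuser, p.131-154.

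Lin Chen, Biyou Ma, Yuchen Mao & Guochuan Zhang, 2026. Approximately Counting Knapsack Solutions in Almost Linear Time. arXiv:2611.41067.

Martin Dyer, 2003. Approximate Counting by Dynamic Programming. *Proceedings of STOC*, p.693-699.

Martin Dyer & Alan Frieze, 1988. On the Complexity of Computing the Volume of a Polyhedron. *SIAM Journal on Computing*, 17(5), p.967-974.

Parikshit Gopalan, Adam Klivans, Raghu Meka, Daniel Štefankovič, Santosh Vempala & Eric Vigoda, 2011. An FPTAS for #Knapsack and Related Counting Problems. *Proceedings of FOCS*, p.817-826.

Andreas Griewank, Frances Y. Kuo, Hernan Leövey & Ian H. Sloan, 2018. High Dimensional Integration of Kinks and Jumps: Smoothing by Preintegration. *Journal of Computational and Applied Mathematics*, 344, p.259-274.

Martin Grötschel, László Lovász & Alexander Schrijver, 1988. *Geometric Algorithms and Combinatorial Optimization*, Springer, Berlin.

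Kyra Gunluk, 2026. Deterministic Volume Estimation of Truncated Hypercubes. arXiv:2605.19809.

Grani A. Hanasusanto, Daniel Kuhn & Wolfram Wiesemann, 2016. A Comment on "Computational Complexity of Stochastic Programming Problems". *Mathematical Programming*, 159, p.557-569.

Pu Huang & Dharmashankar Subramanian, 2008. Iterative Estimation Maximization for Stochastic Linear and Convex Programs with Conditional-Value-at-Risk Constraints. IBM Research Report RC24535.

Russell Impagliazzo, Ramamohan Paturi & Francis Zane, 2001. Which Problems Have Strongly Exponential Complexity? *Journal of Computer and System Sciences*, 63(4), p.512-530.

Jian Li & Tianlin Shi, 2014. A Fully Polynomial-Time Approximation Scheme for Approximating a Sum of Random Variables. *Operations Research Letters*, 42(3), p.197-202.

R. Tyrrell Rockafellar & Stanislav Uryasev, 2002. Conditional Value-at-Risk for General Loss Distributions. *Journal of Banking and Finance*, 26(7), p.1443-1471.

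Rocco A. Servedio, 2007. Every Linear Threshold Function Has a Low-Weight Approximator. *Computational Complexity*, 16(2), p.180-209.
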